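# When the Geometrically Decaying Step Size Is Optimal: Exact Minimax Rates under Convex One-Point Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence without convexity is usually derived from *one-point conditions*, which relate the distance to the minimizer $x^*$, the optimality gap, and a subgradient $u$ at a single point $x$. We prove one lower bound for all such conditions that are convex in $(\langle u,x-x^*\rangle,\|u\|^2)$ and hold with a margin for some radial function. It applies in high dimension to randomized algorithms that see derivatives of every order.

For non-degenerate scale-invariant convex conditions, the bound gives a dichotomy. Either the condition forces a uniformly positive inverse condition number, or no algorithm can guarantee any progress with a dimension-free number of queries. In the first case, let $\mu$ be the worst inverse condition number. If $\mu\le1/\sqrt2$ or the condition has degree two, the minimax relative error after $T$ queries is exactly $(1-\mu^2)^{T/2}$. We also find the exact error at every horizon for two families of conditions that are not scale-invariant. Minimizers are assumed unique throughout.

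## 1 Introduction

A basic question in optimization is how little one can assume about a function and still converge linearly. Goffin [6] and Shor [17] showed that geometrically decaying steps achieve this for well-conditioned convex functions. Kim [11] observed that their argument needs only a *positive inverse condition number*: a lower bound $\mu>0$ on the cosine between each subgradient and $x-x^*$. For $\mu\le1/\sqrt2$, the error bound then contracts by $\sqrt{1-\mu^2}$ per step.

Many other assumptions serve the same purpose, including sharpness, error bounds, quadratic growth, quasar convexity, and the Polyak–Łojasiewicz (PL) and restricted secant inequalities. Each compares a single point with the minimizer. Can some combination of them give linear convergence without controlling the angle? When a combination does control the angle, can an algorithm exploit the remaining information to converge faster?

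Only parts of these questions have been answered. Guille-Escuret et al. [7] studied 25 pairs of one-point conditions. They proved rates for four pairs and added convexity or star-convexity for the others. The closest work [8] shows that gradient descent is exactly optimal among deterministic first-order methods for one of the four pairs, and leaves the other conditions open. Exponential lower bounds are known for certain classes of Lipschitz functions [12, 13]. Another line of work determines rates when the gradient has a given Lipschitz constant [9, 10, 15, 19], which is a two-point assumption.

In this work, we treat the condition itself as the input. Let $\mu(r)$ be the worst cosine that it allows at distance $r$, truncated at zero, and consider the recursion

$$R_{t+1}=R_t\sqrt{1-\mu(R_t)^2}.\tag{1}$$

Theorem 1 gives a lower bound of this form, with $\mu$ adjusted for distant queries, whenever the condition has convex sections and a radial model. Theorem 2 shows that (1) is the exact minimax error for three families of conditions. This has the following consequences.

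- Among scale-invariant convex conditions satisfying Assumption 2, a uniformly positive inverse condition number is **necessary and sufficient** for dimension-free linear convergence. When $\mu\le1/\sqrt2$, the geometrically decaying step size is **exactly optimal**.
- All 25 pairs in [7] are settled. The four known rates are optimal, and the other 21 pairs admit no dimension-free guarantee on the distance.
- The recursion also gives exact sublinear rates, error floors, and radii of convergence. In particular, it solves the class of $m$-sharp, $M$-Lipschitz functions that are weakly convex with respect to $x^*$, for $m\le M/\sqrt2$ and a positive weak convexity constant.

The hard function in [8] is a quadratic altered in small balls around queries that are known in advance, and randomized queries can miss those balls. We keep the nested spheres of [8] but use a function that looks like a quadratic centered at a decoy. The decoy moves toward the true minimizer as the query uncovers hidden coordinates. Hiding coordinates by a random rotation is classical [3, 16, 18]. Changing a gradient slowly across logarithmic scales is the device behind Gromov's local flexibility lemma [1]. The new ingredient is a path of decoys that satisfies the given condition everywhere and reveals only one step of (1) per query.

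*Notation:* The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, $t_+=\max\{t,0\}$, and $\partial^\circ f$ is the Clarke differential [4].

## 2 One-Point Assumptions for Linear Convergence

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz with a unique minimizer $x^*$. The *data* of $f$ at $x\ne x^*$ and $u\in\partial^\circ f(x)$ are

$$(r,v,b,q)=\big(\|x-x^*\|,\ f(x)-f(x^*),\ \langle u,x-x^*\rangle,\ \|u\|^2\big).$$

The *cosine* is $b/(r\sqrt q)$, taken to be $0$ if $u=0$. Its infimum is the inverse condition number $\bar\mu(f)$. A *one-point condition* is a set $\mathcal C\subseteq(0,\infty)^2\times\mathbb R^2$, and $\mathcal F_n(\mathcal C)$ is the class of functions whose data all lie in $\mathcal C$.

An algorithm knows $\mathcal C$ and may be randomized. It makes $T$ adaptive queries anywhere in $\mathbb R^n$ and outputs a point $\hat x$. Each query returns the germ of $f$, which includes the value, the Clarke differential, and every derivative that exists. The dimension-free minimax error is

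$$\mathcal E_T=\sup_n\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_n(\mathcal C),\ \|x^*\|\le R_0}\mathbb E\|\hat x-x^*\|.$$

Returning the origin shows that $\mathcal E_T\le R_0$.

**Assumption 1 (Convex Sections).** For all $r,v>0$, the set $\{(b,q):(r,v,b,q)\in\mathcal C\}$ is convex.

**Remark.** This covers every system of inequalities that are linear in $b$ and $q$, with coefficients depending arbitrarily on $r$ and $v$. It does not ask $f$ to be convex.

**Definition 1 (Model).** Let $\varphi:[0,\infty)\to[0,\infty)$ be locally Lipschitz with $\varphi(0)=0$. Suppose it is smooth with $\varphi'>0$ on $(0,\infty)$, and is a multiple of a power of $r$ for large $r$. We call $\varphi$ a *model* of $\mathcal C$ if both of the following hold.

1. The data $(r,\varphi(r),r\varphi'(r),\varphi'(r)^2)$ of $\varphi(\|x-x^*\|)$ lie in $\operatorname{int}\mathcal C$ for every $r>0$.
2. For some $\eta>0$ and all large $r$, these data stay in $\mathcal C$ when the last three entries are multiplied by any factors in $[1-\eta,1+\eta]$.

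Fix a model and let $\kappa(r)=\varphi'(r)/r$. For $r\ge R>0$, define

$$\mathcal G(R,r)=\Big\{(b,q):\big(r,\ \varphi(r),\ \kappa(r)(r^2-R^2+b),\ \kappa(r)^2(r^2-R^2+q)\big)\in\operatorname{int}\mathcal C\Big\}.$$

Under Assumption 1, this set is open and convex, and it contains $(R^2,R^2)$. Let

$$\mu_\varphi(R,r)=\inf_{(b,q)\in\mathcal G(R,r),\ q>0}\frac{b_+}{R\sqrt q},\qquad \mu_\varphi(r)=\mu_\varphi(r,r),\qquad \hat\mu_\varphi(R)=\sup_{r\ge R}\mu_\varphi(R,r).$$

Thus $\mu_\varphi(r)$ is the worst cosine allowed at distance $r$ and gap $\varphi(r)$. The quantity $\hat\mu_\varphi$ accounts for an algorithm that has reached distance $R$ but queries at a larger distance $r$, where the condition might be more informative.

**Lemma 1.** Under Assumption 1, $\mu_\varphi(R,r)\le\mu_\varphi(r)$.

*Proof.* Let $(b,q)\in\mathcal G(r,r)$ with $q>0$, and let $\theta=R^2/r^2$. By convexity, $\theta(b,q)+(1-\theta)(r^2,r^2)\in\mathcal G(r,r)$. This says that $(\theta b,\theta q)\in\mathcal G(R,r)$. Finally, $\theta b_+/(R\sqrt{\theta q})=b_+/(r\sqrt q)$. ∎

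**Lemma 2.** Under Assumption 1, suppose $\hat\mu_\varphi(R)<\nu<1$. Then there is a Lipschitz function $s:[R,\infty)\to(0,\infty)$, constant for large $r$, with $(\nu Rs(r),s(r)^2)\in\mathcal G(R,r)$ for all $r\ge R$.

*Proof.* The open convex set $U=\{(b,q):q>0,\ b<\nu R\sqrt q\}$ meets every $\mathcal G(R,r)$. By item 2 of Definition 1, both sets contain $(0,R^2)$ for large $r$. Membership in $\mathcal G(R,r)$ is an open condition jointly in $(r,b,q)$. A finite partition of unity therefore gives a continuous selection $w(r)\in U\cap\mathcal G(R,r)$ that is constant for large $r$.

The point $(R^2,R^2)$ lies outside the closure of $U$. Hence the segment joining it to $w(r)$ meets $\partial U$ in exactly one point, which varies continuously with $r$. This point belongs to $\mathcal G(R,r)$ and has the form $(\nu Rs,s^2)$ with $s>0$. By openness, we may replace $s$ with a piecewise linear approximation on the compact interval where it is not constant. ∎

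Most assumptions used for linear convergence have the following form.

**Assumption 2 (Non-Degenerate Scale-Invariant Condition).** For a degree $p\ge1$ and a closed convex set $\mathcal K\subseteq\mathbb R^3$, the condition $\mathcal C$ reads

$$(A,B,Q):=\Big(\frac{pv}{r^p},\ \frac b{r^p},\ \frac q{r^{2p-2}}\Big)\in\mathcal K.$$

The set $I=\{a\ge0:(a,a,a^2)\in\mathcal K\}$ is an interval with nonempty interior, and $(a,a,a^2)\in\operatorname{int}\mathcal K$ for every $a\in\operatorname{int}I$.

Assumption 2 implies Assumption 1. For each $a\in\operatorname{int}I$, the function $\varphi(r)=ar^p/p$ is a model, and $\mu_\varphi(r)$ is a constant $\mu_a$. Define

$$\mu_{\mathcal K}=\inf\big\{B_+/\sqrt Q:\ (A,B,Q)\in\mathcal K,\ A\in I,\ Q>0\big\}.$$

**Lemma 3.** Under Assumption 2, $\inf_{a\in\operatorname{int}I}\mu_a=\mu_{\mathcal K}$. If $\mu_{\mathcal K}>0$, then every $f\in\mathcal F_n(\mathcal C)$ satisfies $A\in I$ at all points and $\bar\mu(f)\ge\mu_{\mathcal K}$.

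The proof is in Appendix A.

## 3 Hard Function Design

**Theorem 1.** Suppose Assumption 1 holds. Let $\mu:(0,\infty)\to[0,1)$ be upper semicontinuous, and suppose that for every $\epsilon>0$ some model satisfies $\hat\mu_\varphi\le\mu+\epsilon$. Define $R_t$ by (1).

For every $T\ge1$, every $\delta>0$, and all large $n$, there is a random $f\in\mathcal F_n(\mathcal C)$ with the following properties.

1. It is $C^\infty$ away from $x^*$, with $\|x^*\|=R_0$, $f(x^*)=0$, and $\bar\mu(f)\le\mu(R_0)+\delta$.
2. For every algorithm, with probability at least $1-\delta$, all $T$ queries and the output are at distance at least $R_T-\delta$ from $x^*$.

In particular, $\mathcal E_T\ge R_T$.

*Proof.* **Step 1: Reductions.** Put $\nu_k=\mu(R_k)+\epsilon_k\in(0,1)$, choosing $\epsilon_{T-1},\dots,\epsilon_0>0$ in this order, each sufficiently small. The radii $R'_0=R_0$, $R'_{k+1}=R'_k\sqrt{1-\nu_k^2}$ are then as close to $R_k$ as we wish, and upper semicontinuity gives $\mu(R'_k)<\nu_k$. Choose a model with $\hat\mu_\varphi(R'_k)<\nu_k$ for all $k<T$. From now on we write $R_k$ for $R'_k$.

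We construct

$$f=\varphi(\sqrt{2F}),\qquad F(x)=\tfrac12\|x-z\|^2+h(x),$$

where $h$ vanishes near $z$. Write $r=\|x-z\|$, $\beta=\langle\nabla h,x-z\rangle$, $\chi=\|\nabla h\|^2$, and $\bar r=\sqrt{r^2+2h}$. The data of $f$ are

$$\big(r,\ \varphi(\bar r),\ \kappa(\bar r)(r^2+\beta),\ \kappa(\bar r)^2(r^2+2\beta+\chi)\big).$$

Let $\Omega$ be the set of $(r,h,\beta,\chi)$ with $r>0$ and $r^2+2h>0$ for which this point lies in $\operatorname{int}\mathcal C$. It is open, it is convex in $(\beta,\chi)$, and it contains every $(r,0,0,0)$. By Definition 1, it also contains all points with $r$ large and $(h,\beta,\chi)/r^2$ small. If $(r,h,\beta,\chi)\in\Omega$ at every $x\ne z$, then $z$ is the unique minimizer and $f\in\mathcal F_n(\mathcal C)$.

Let $s_k$ be given by Lemma 2 for $(R_k,\nu_k)$, extended as a constant to $r<R_k$. Set $\beta_T=\chi_T=0$, and for $k<T$ set

$$\beta_k(r)=\nu_kR_ks_k(r)-R_k^2,\qquad \chi_k(r)=R_k^2-2\nu_kR_ks_k(r)+s_k(r)^2.$$

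Lemma 2 says precisely that

$$(r,0,\beta_k(r),\chi_k(r))\in\Omega\qquad\text{for all }r\ge R_k.\tag{2}$$

**Step 2: The path of decoys.** Let $e_1,w_1,\dots,e_{T+1},w_{T+1}$ be a uniformly random orthonormal family, and let $V_k=\operatorname{span}\{e_i,w_i:i>k\}$. Define

$$z_k=\sum_{i=1}^k\nu_{i-1}R_{i-1}e_i,\qquad z=z_T+R_Te_{T+1}.$$

Then $z-z_k$ is the projection of $z$ onto $V_k$, and it has norm $R_k$. The decoys are

$$y_k(r)=z_k+s_k(r)e_{k+1}\quad(k<T),\qquad y_T(r)=z.$$

Expanding gives $-\langle z-y_k,z\rangle=\beta_k$ and $\|z-y_k\|^2=\chi_k$.

We join consecutive decoys by semicircles. For $\theta\in[0,1]$ and $c=\sin^2(\pi\theta/2)$, let

$$y(k+\theta,r)=(1-c)y_k+cy_{k+1}+\tfrac12\sin(\pi\theta)\,\|y_{k+1}-y_k\|\,w_{k+1},$$

and put $\xi(\vartheta,r)=z-y(\vartheta,r)$ for $\vartheta\in[0,T]$. The vector $w_{k+1}$ is orthogonal to $z$, $y_k$, and $y_{k+1}$, and $\frac14\sin^2(\pi\theta)=c(1-c)$. Hence, at $\vartheta=k+\theta$,

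$$\big(-\langle\xi,z\rangle,\ \|\xi\|^2\big)=(1-c)(\beta_k,\chi_k)+c(\beta_{k+1},\chi_{k+1}).$$

By (2) and convexity,

$$\big(r,\ 0,\ -\langle\xi(\vartheta,r),z\rangle,\ \|\xi(\vartheta,r)\|^2\big)\in\Omega\qquad\text{for }\vartheta\in[k,k+1],\ r\ge R_k.\tag{3}$$

The map $\xi$ is bounded and Lipschitz, and its coordinates in the orthonormal family are deterministic. For $k<T$, it has two further properties:

- If $\vartheta\ge k$, then $\xi(\vartheta,r)\in V_k$.
- If $\vartheta\le k$, then $y(\vartheta,r)$ involves only the pairs $(e_i,w_i)$ with $i\le k+1$.

**Step 3: The function.** We use a large constant $\Lambda\ge1+2R_0$ and then a small constant $\lambda\le1/4$. Neither depends on $n$. Let $\tau_k=\lambda^{T+1-k}$ for $0\le k\le T$, and let $\tau_{T+1}=\lambda$. Define

$$X_i(x)=\sqrt{\langle e_i,x\rangle^2+\langle w_i,x\rangle^2},\qquad N(x)=\max\Big\{\tau_0,\ \max_{1\le i\le T+1}\min\{\tau_i,X_i(x)\}\Big\},$$

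$$\vartheta(x)=\frac{\log(N(x)/\tau_0)}{\log(1/\lambda)}\in[0,T].$$

We also need a version of $r$ that ignores small coordinates. With $\sigma(t)=\operatorname{sign}(t)(|t|-\tau_0)_+$, let

$$\hat r(x)^2=\max\Big\{\tfrac14R_T^2,\ \|x\|^2+R_0^2-2\sum_i\langle z,e_i\rangle\,\sigma(\langle e_i,x\rangle)\Big\}.$$

Write $\xi(x)=\xi(\vartheta(x),\hat r(x))$, and define

$$h_0(x)=\langle\xi(x),x\rangle,\qquad \ell(x)=\langle y(\vartheta(x),\hat r(x)),x\rangle=\langle z,x\rangle-h_0(x).$$

Let $\psi$ be a smooth radial probability density supported in $\mathbb B(0,\lambda\tau_0)$. Let $\phi$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Our function is

$$F(x)=\tfrac12\|x\|^2+\phi(\|x\|/\Lambda)\big(\tfrac12R_0^2-(\ell*\psi)(x)\big).\tag{4}$$

With $h_1=h_0*\psi$, this corresponds to

$$h=(\phi-1)\big(\tfrac12R_0^2-\langle z,x\rangle\big)+\phi h_1.$$

**Step 4: The condition holds everywhere.** In this step, constants in $O(\cdot)$ do not depend on $\lambda$, $n$, or the orthonormal family.

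Suppose $\|x\|\le3\Lambda$ and $\vartheta(x)\in[k,k+1)$ with $k<T$. Then $N(x)<\tau_{k+1}$, so $X_i(x)\le N(x)\le\lambda$ for every $i>k$. The projection of $x$ onto $V_k$ thus has norm $O(N(x))$. Consequently,

$$h_0(x)=O(\lambda),\qquad r\ge R_k-O(\lambda),\qquad \hat r(x)=r+O(\lambda).\tag{5}$$

To estimate the gradient, write

$$h_0(x')-h_0(x)=\langle\xi(x'),x'-x\rangle+\langle\xi(x')-\xi(x),x\rangle.$$

If $\vartheta(x)\in(k,k+1)$, then $\xi(x')-\xi(x)\in V_k$ for $x'$ near $x$. On the set $\{\vartheta=k\}$, we have $\nabla\vartheta=0$ almost everywhere, so the same inclusion holds up to $o(\|x'-x\|)$. The function $N$ is $1$-Lipschitz, and $\hat r$ is $O(1)$-Lipschitz. Therefore, almost everywhere,

$$\|\nabla h_0(x)-\xi(x)\|\le O(N)\Big(\frac1{N\log(1/\lambda)}+1\Big)=O\Big(\frac1{\log(1/\lambda)}\Big).$$

On the set $\{\vartheta=T\}$, we have $\xi=0$, $h_0=0$, and $\nabla h_0=0$ almost everywhere.

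The map $x\mapsto\xi(x)$ is $O(1/\tau_0)$-Lipschitz, so convolution changes it by $O(\lambda)$. Hence, at every point of $\mathbb B(0,2\Lambda)$,

$$h_1(x)=O(\lambda),\qquad \|\nabla h_1(x)-\xi(x)\|=O(1/\log(1/\lambda)).\tag{6}$$

We now check three regions.

*Far points: $\|x\|\ge\Lambda$.* Once the errors in (6) are at most $1$, we have $|h|\le C_0\|x\|$ and $\|\nabla h\|\le C_0$, where $C_0$ depends only on $R_0$ and $\sup\|\xi\|$. Also $r\ge\|x\|/2$. We can therefore fix $\Lambda$, independently of $\lambda$, so that $(r,h,\beta,\chi)\in\Omega$ in this region.

*Near points: $r\le R_T/4$.* On $\mathbb B(z,R_T/2)$, we have $X_{T+1}\ge R_T/2\ge\lambda$ for small $\lambda$, so $\vartheta=T$ there. Thus $h=0$ on $\mathbb B(z,R_T/4)$.

*Remaining points.* Here $h=h_1$, and $\langle\xi(x),x-z\rangle=h_0(x)-\langle\xi(x),z\rangle$. Let $Z$ consist of the points in (3) with $r\le\Lambda+R_0$, together with the points $(r,0,0,0)$ with $R_T/4\le r\le\Lambda+R_0$. This is a compact subset of $\Omega$ that does not depend on $\lambda$. By (5) and (6), the point $(r,h,\beta,\chi)$ is within $O(1/\log(1/\lambda))$ of $Z$. It lies in $\Omega$ for small $\lambda$.

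Thus $f\in\mathcal F_n(\mathcal C)$ with $x^*=z$. Moreover, $\nabla F(0)=-s_0(R_0)e_1+o(1)$ as $\lambda\to0$, so the cosine at the origin tends to $\nu_0$. This proves property 1.

**Step 5: Each query reveals one pair.** Call $x$ *$k$-blind* if either $\|x\|>2\Lambda$, or $X_i(x)\le\tau_0/2$ for every $i>k$. We claim that, for $k<T$, the germ of $F$ at a $k$-blind point depends only on the first $k+1$ pairs.

If $\|x\|>2\Lambda$, the germ is that of $\frac12\|x\|^2$. Otherwise, on $\mathbb B(x,\tau_0/2)$, the terms with $i>k$ can be deleted from $N$ and $\hat r$ without changing them. After this deletion $N\le\tau_k$, so $\vartheta\le k$. The claim follows from Step 2 and the support of $\psi$.

Fix the random seed of the algorithm, and give it germs of $F$, which determine those of $f$. Consider a simulated run in which query $t$ is answered by (4) with the terms $i\ge t$ deleted from $N$ and $\hat r$. The algorithm may act arbitrarily on inconsistent answers. Call the queries $x_1,\dots,x_T$ and the output $x_{T+1}$.

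Each $x_t$ is a function of the first $t-1$ pairs. Given these pairs, each $e_i$ and $w_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-2T$. If $\|x_t\|\le2\Lambda$, the conditional mean of $X_i(x_t)^2$ is therefore at most $8\Lambda^2/(n-2T)$. By Markov's inequality and a union bound, every $x_t$ is $(t-1)$-blind with probability $1-O(1/n)$ as $n\to\infty$.

On this event, induction shows that the true run equals the simulated run. Each $x_t$ then has either $\|x_t\|>2\Lambda$ or $|\langle e_{T+1},x_t\rangle|\le\lambda$. In both cases $\|x_t-z\|\ge R_T-\lambda$, which proves property 2. ∎

## 4 Optimal Step Size Design

We now match Theorem 1 with a subgradient method that stores no past subgradients and uses no function values.

**Lemma 4.** Let $R>0$ and $\mu>0$.

1. Suppose $\mu\le1/\sqrt2$, $\|x-x^*\|\le R$, and $u$ has cosine at least $\mu$. Then $x-\mu Ru/\|u\|$ is within $R\sqrt{1-\mu^2}$ of $x^*$.
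2. Suppose $G\subseteq\mathbb R^2$ is convex, contains a point with $q>0$, and satisfies $b\ge\mu R\sqrt q$ at all such points. Then some $\alpha>0$ satisfies $R^2-2\alpha b+\alpha^2q\le(1-\mu^2)R^2$ on $G$.

*Proof.* Item 1 is the estimate of [6, 11]. The new squared distance is at most $r^2-2\mu^2Rr+\mu^2R^2$. This is convex in $r$, and it is at most $(1-\mu^2)R^2$ at both $r=0$ and $r=R$.

For item 2, separate $G$ from the open convex set $U=\{q>0,\ b<\mu R\sqrt q\}$. We obtain $(l_1,l_2)\ne0$ with

$$\sup_U\,(l_1b-l_2q)\le\inf_G\,(l_1b-l_2q).$$

Finiteness of the left side forces $l_1\ge0$ and $l_2>0$. If $l_1=0$, then $q\le0$ on $G$, which is excluded. We may therefore rescale so that $(l_1,l_2)=(2\alpha,\alpha^2)$ with $\alpha>0$. The left side then equals $\mu^2R^2$. ∎

The inequality in item 2 has the form of the regularity condition of [2].

> **Algorithm 1: Subgradient Descent with a Radius Schedule**
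>
> **Input:** Radius $R_0$ and function $\mu(\cdot)$. Set $x_0=0$.
>
> For $t=0,1,\dots$:
> 1. Pick $g_t\in\partial^\circ f(x_t)$, taking $g_t=0$ if possible.
> 2. If $g_t=0$ or $\mu(R_t)=0$, set $\eta_t=0$. Otherwise use either
>    - **Option I:** $\eta_t=\mu(R_t)R_t/\|g_t\|$, or
>    - **Option II:** the step $\eta_t=\alpha$ from Lemma 4, for the set $G$ specified in the proof below.
> 3. Set $x_{t+1}=x_t-\eta_tg_t$ and compute $R_{t+1}$ by (1).

For constant $\mu$, Option I is the geometrically decaying step size.

**Theorem 2.** In each of the following cases, $\mathcal E_T=R_T$ for every $T$ and $R_0$, and Algorithm 1 attains this value.

**(a) Scale-invariant conditions.** Assumption 2 holds, $\mu\equiv\mu_{\mathcal K}$, and either $\mu_{\mathcal K}\le1/\sqrt2$ or $p=2$.

**(b) Conditions without function values.** The condition reads $(r^2,b,q)\in\mathcal K$ for a closed convex set $\mathcal K$, it has a model $ar^2/2$, and

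$$\mu(R)=\inf\big\{b_+/(R\sqrt q):\ (R^2,b,q)\in\mathcal K,\ q>0\big\}.$$

**(c) Conditions that weaken with distance.** Assumption 1 holds, and $\mu$ is continuous and nonincreasing with values in $[0,1/\sqrt2]$. All functions in the class have cosine at least $\mu(r)$ wherever $\mu(r)>0$. For every $\epsilon>0$, some model has $\mu_\varphi\le\mu+\epsilon$.

*Proof.* (a) Lemmas 1 and 3 verify the hypothesis of Theorem 1, so $\mathcal E_T\ge R_T$. If $\mu_{\mathcal K}=0$, there is nothing more to prove. If $0<\mu_{\mathcal K}\le1/\sqrt2$, Lemma 3 and item 1 of Lemma 4 show that Option I gives $\|x_t-x^*\|\le R_t$.

If $p=2$, apply item 2 of Lemma 4 with $R=1$ to the projection $G$ of $\mathcal K\cap\{A\in I\}$ onto $(B,Q)$. By Lemma 3, Option II gives

$$\|x_{t+1}-x^*\|^2=r^2(1-2\alpha B+\alpha^2Q)\le(1-\mu_{\mathcal K}^2)r^2.$$

(b) The set $\mathcal K$ contains the ray through $(1,a,a^2)$. Since it is closed and convex, adding a nonnegative multiple of this vector preserves both $\mathcal K$ and its interior. Thus $\mathcal G(R,R)\subseteq\mathcal G(R,r)$, and $\hat\mu_\varphi=\mu_\varphi$. Mixing a point of $\mathcal K$ with the interior point $R^2(1,a,a^2)$ shows that $\mu_\varphi=\mu$. Openness of $\operatorname{int}\mathcal K$ makes this function upper semicontinuous and smaller than $1$. Theorem 1 gives the lower bound.

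For the upper bound, suppose $\|x_t-x^*\|=r\le R_t$ and $\mu(R_t)>0$. Apply item 2 of Lemma 4 with $R=R_t$ to $G=\{(b,q):(R_t^2,b,q)\in\mathcal K\}$. If $r=0$, the iterate stays at $x^*$. Otherwise, add $(R_t^2-r^2)(1,a,a^2)$ to the data $(r^2,b,q)$. This moves $(b,q)$ into $G$ and increases $r^2-2\alpha b+\alpha^2q$ by $(R_t^2-r^2)(1-\alpha a)^2\ge0$. Hence Option II gives $\|x_{t+1}-x^*\|\le R_{t+1}$.

(c) By Lemma 1, $\hat\mu_\varphi(R)\le\sup_{r\ge R}\mu_\varphi(r)\le\mu(R)+\epsilon$, so Theorem 1 applies. If $\mu(R_t)>0$, every cosine in $\mathbb B(x^*,R_t)$ is at least $\mu(R_t)$. Item 1 of Lemma 4 then gives the upper bound for Option I. ∎

**Corollary 1 (The Angle Is Necessary).** Under Assumption 2,

$$\mu_{\mathcal K}=\max\Big\{0,\ \inf_n\inf_{f\in\mathcal F_n(\mathcal C)}\bar\mu(f)\Big\},$$

and the following are equivalent.

1. $\mathcal E_T<R_0$ for some $T$.
2. The inverse condition number is bounded below by a positive constant on the class.
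3. Some geometrically decaying step size converges linearly on the whole class, with constants independent of $n$.

*Proof.* The identity follows from Lemma 3 and property 1 of Theorem 1. If item 2 fails, Theorem 2(a) gives $\mathcal E_T=R_0$ for all $T$. If item 2 holds, Option I with $\mu=\min\{\mu_{\mathcal K},1/\sqrt2\}$ gives item 3. Item 3 clearly implies item 1. ∎

**Example 1 (The 25 pairs of [7]).** Let $p=2$ and $0<m<L$. The conditions are as follows.

| Name | Lower condition | Upper condition |
|---|---|---|
| Star strong convexity | $B\ge(A+m)/2$ | $B\le(A+L)/2$ |
| Restricted secant | $B\ge m$ | $B\le L$ |
| Error bound | $Q\ge m^2$ | $Q\le L^2$ |
| PL | $Q\ge mA$ | $Q\le LA$ |
| Quadratic growth | $A\ge m$ | $A\le L$ |

Choose one lower and one upper condition. Every $ar^2/2$ with $m<a<L$ is a model.

If the upper condition does not involve $Q$, then $(a,a,Q)$ is an interior point for all large $Q$. If neither condition involves $B$, then $(a,0,a^2)$ is an interior point. These cases cover 21 pairs. In each of them $\mu_\varphi=0$, so Lemma 1 and Theorem 1 give $\mathcal E_T=R_0$, however close $L$ is to $m$.

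The other four pairs satisfy Assumption 2 with $I=[m,L]$. Theorem 2(a) gives the following exact values of $(\mathcal E_T/R_0)^2$.

| | Upper error bound | Upper PL |
|---|---|---|
| Lower star strong convexity | $(1-m^2/L^2)^T$ | $(1-m/L)^T$ |
| Lower restricted secant | $(1-m^2/L^2)^T$ | $(1-m^2/L^2)^T$ |

The bottom left entry, for deterministic first-order methods, is the result of [8].

**Example 2 (Quasar convexity and sharpness).** Consider $b\ge\gamma v$, $v\ge mr$, and $q\le M^2$, with $0<\gamma<1$ and $0<m<M$. Assumption 2 holds with $p=1$, $I=[m,M]$, and $\mu_{\mathcal K}=\gamma m/M$. Thus the bound $\bar\mu\ge\gamma m/M$ of [11] is tight. The resulting rate is exactly optimal when $\gamma m/M\le1/\sqrt2$.

**Example 3 (Weak convexity with respect to $x^*$ and sharpness).** Consider $b\ge v-\rho r^2/2$, $v\ge mr$, and $q\le M^2$, with $\rho>0$ and $0<m\le M/\sqrt2$. This is the one-point form of the assumptions in [5] that is used in [11]. For $m<a<M$, the model $ar$ has $\mu_\varphi(r)=(a-\rho r/2)_+/M$. Letting $a\downarrow m$ in Theorem 2(c), the minimax errors satisfy

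$$R_{t+1}^2=R_t^2\Big(1-\frac{(m-\rho R_t/2)_+^2}{M^2}\Big).$$

For $R_0<2m/\rho$, convergence is linear with limiting ratio $\sqrt{1-m^2/M^2}$. For $R_0\ge2m/\rho$, no progress can be guaranteed. In comparison, [11] obtains the ratio $\sqrt{1-m^2/(4M^2)}$ for $R_0\le m/\rho$.

**Example 4 (Sublinear rates and error floors).** Consider $b\ge mr^2-\Delta$ and $q\le M^2+L^2r^2$, with $0<m<L$ and $\Delta,M\ge0$. Theorem 2(b) gives

$$R_{t+1}^2=R_t^2-\frac{(mR_t^2-\Delta)_+^2}{M^2+L^2R_t^2}.$$

If $\Delta=0<M$, then $\mathcal E_T^2\sim M^2/(m^2T)$. In general, $\mathcal E_T^2\to\min\{R_0^2,\Delta/m\}$.

In Theorem 1, the dimension and the second derivatives grow with $T$. The next theorem shows that, in degree two, both can be fixed at an arbitrarily small cost in the rate.

**Theorem 3.** Suppose Assumption 2 holds with $p=2$, and let $\mu_{\mathcal K}<\nu<1$. There are $n$, $H$, and $c>0$ such that the following holds for every $T$ and every $T$-query algorithm. Some $f\in\mathcal F_n(\mathcal C)$ with $\|x^*\|\le R_0$ and an $H$-Lipschitz gradient satisfies

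$$\mathbb E\|\hat x-x^*\|\ge c\,(1-\nu^2)^{T/2}R_0.$$

*Proof.* We nest rescaled independent copies of (4). The details are in Appendix B. ∎

**Remark.** The constants $n$ and $H$ depend on $\nu$. There is thus no conflict with faster rates under a given smoothness constant [9, 10], or with methods whose cost is polynomial in the dimension [14].

## 5 Conclusion

For non-degenerate scale-invariant convex one-point conditions, we have shown that dimension-free linear convergence is possible exactly when the inverse condition number is uniformly positive. In the three families of Theorem 2, the worst cosine also determines the minimax error at every horizon. Memory, randomization, function values, and higher derivatives do not improve on a subgradient method there.

Our exact formulas do not cover cosines above $1/\sqrt2$ outside cases (a) with $p=2$ and (b). They also leave open conditions with no model, such as $\gamma=1$ in Example 2, and general conditions that become more informative far from the minimizer.

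## Appendix A: Proof for Lemma 3

Fix $a_0\in\operatorname{int}I$, and let $P_0=(a_0,a_0,a_0^2)$. Clearly $\mu_a\ge\mu_{\mathcal K}$ for each $a$. Conversely, take a point of $\mathcal K$ with $A\in I$ and $Q>0$, and move it slightly toward $P_0$. The new point lies in $\operatorname{int}\mathcal K$, its first entry lies in $\operatorname{int}I$, and $B_+/\sqrt Q$ changes arbitrarily little. This proves the first claim.

Now suppose $\mu_{\mathcal K}>0$ and $f\in\mathcal F_n(\mathcal C)$.

*The function $A(x)$ is bounded.* For large $Q$, the point $(a_0,a_0,Q)$ is not in $\mathcal K$. A linear functional strictly separating it from $\mathcal K$ has a nonzero coefficient on $Q$, because $P_0\in\mathcal K$. Thus the data of $f$ satisfy $Q\le C_1(1+A+|B|)$. Since $|B|\le\sqrt Q$, we obtain $Q\le C_2(1+A)$, and so

$$\|u\|\le C_3\big(r^{p-1}+r^{p/2-1}\sqrt v\big).$$

Let $W(r)$ be the maximum of $f-f(x^*)$ on $\mathbb B(x^*,r)$. Integrating along rays gives $W(r)\le C_4\big(r^p+r^{p/2}\sqrt{W(r)}\big)$. Hence $W(r)\le C_5r^p$.

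*Its values lie in $I$.* Let $g(r)=\sqrt{1+\log^2r}$, so that $|rg'(r)|\le1$ and $g\to\infty$ at both ends of $(0,\infty)$. The function $A(x)+\epsilon g(r)$ attains its minimum $c_\epsilon$ at some $x_\epsilon\ne x^*$. As $\epsilon\to0$, we have $A(x_\epsilon)\to\underline a:=\inf A$.

The smooth function $\frac{r^p}p(c_\epsilon-\epsilon g(r))$ touches $f-f(x^*)$ from below at $x_\epsilon$. Its gradient there is

$$\big(A(x_\epsilon)+O(\epsilon)\big)\,r^{p-2}(x_\epsilon-x^*),$$

and this vector belongs to $\partial^\circ f(x_\epsilon)$. The corresponding triples $(A,B,Q)$ converge to $(\underline a,\underline a,\underline a^2)$. Since $\mathcal K$ is closed, $\underline a\in I$. Maximizing $A-\epsilon g$ shows in the same way that $\sup A\in I$. As $I$ is an interval, it contains every value of $A$.

*The cosine bound.* Every nonzero subgradient now has cosine at least $\mu_{\mathcal K}$. A zero subgradient at $x\ne x^*$ would give $(A,0,0)\in\mathcal K$ with $A\in I$. Mixing this point with $P_0$, with weight $\theta$ on $P_0$, gives $B/\sqrt Q=\sqrt\theta$. For small $\theta$, this contradicts $\mu_{\mathcal K}>0$. ∎

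## Appendix B: Proof for Theorem 3

Choose $a\in\operatorname{int}I$ and $\nu'$ with $\mu_a<\nu'<\nu$. By Lemmas 1 and 2, there is $s>0$ such that the segment $\Sigma$ from $(a,a,a^2)$ to $(a,a\nu's,a^2s^2)$ lies in $\operatorname{int}\mathcal K$. Fix $\eta>0$ such that $\mathcal K$ contains the $2\eta$-neighborhood of $\Sigma$.

*One block.* Carry out the construction of Theorem 1 with horizon $S$, initial radius $1$, $\nu_k=\nu'$, and $s_k\equiv sR_k$. This choice satisfies (2) by the proof of Lemma 1. The points of $Z$ correspond to triples $(A,B,Q)$ on $\Sigma$, and $\sup\|\xi\|\le1+s$.

We can therefore choose $\Lambda$ independently of $S$, and then $\lambda$, so that all triples of $aF$ are within $\eta$ of $\Sigma$. With $d=R_S/4$, we have

$$F(x)=\tfrac12\|x-z\|^2\ \text{ on }\mathbb B(z,d),\qquad F(x)=\tfrac12\|x\|^2\ \text{ for }\|x\|\ge2\Lambda.$$

Given $\delta\in(0,1/2)$, fix $n$ so that any $S$ adaptive queries avoid $\mathbb B(z,d)$ with probability at least $1-\delta$. All realizations of $F$ are orthogonal transforms of one smooth function that is quadratic outside a compact set. They thus share a finite Hessian bound.

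*Nesting.* Let $\omega=\omega_0d$, where $\omega_0\le1/(4\Lambda)$ is a small constant independent of $S$. Take independent copies $F_1,\dots,F_J$ with minimizers $\zeta_1,\dots,\zeta_J$. Set $G_{J+1}(x)=\frac12\|x\|^2$ and

$$G_j(x)=\begin{cases}\omega^2G_{j+1}\big((x-\zeta_j)/\omega\big),&\|x-\zeta_j\|\le d,\\ F_j(x),&\text{otherwise.}\end{cases}$$

The two formulas agree for $d/2\le\|x-\zeta_j\|\le d$. Hence $G_j$ is smooth and has the same Hessian bound. Its minimum value is $0$, and its unique minimizer has norm at most $2$ and lies within $2\omega$ of $\zeta_j$.

Outside $\mathbb B(\zeta_j,d)$, moving the minimizer by $2\omega$ changes the triples of $aF_j$ by $O(\omega_0)$, which is at most $\eta$ for small $\omega_0$. Inside the ball, the triples are those of $aG_{j+1}$, by scale invariance. By induction, $aG_1\in\mathcal F_n(\mathcal C)$.

*Counting queries.* The construction defines nested balls $\mathbb B_1\supset\dots\supset\mathbb B_J$ of radii $\omega^{j-1}d$, and $\mathbb B_J$ is centered at the minimizer. Outside $\mathbb B_j$, the function $G_1$ depends only on $F_1,\dots,F_j$.

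Count the output as query $T+1$, and extend the run arbitrarily. Let $t_0=1$, and let $t_j$ be the index of the first query in $\mathbb B_j$, possibly infinite. The random seed and $F_1,\dots,F_{j-1}$ determine the run up to the choice of query $t_{j-1}$. From then until it enters $\mathbb B_j$, the run can be simulated by queries to the independent function $F_j$. Therefore $t_j\ge t_{j-1}+S$ with probability at least $1-\delta$.

By Markov's inequality, with probability at least $1/2$ this fails for at most $2\delta J$ indices. For $J=\lceil(T+1)/((1-2\delta)S)\rceil$, we then have $t_J>T+1$, so the output lies outside $\mathbb B_J$. It follows that

$$\mathbb E\|\hat x-x^*\|\ge\tfrac12\,d\,\omega^{(T+1)/((1-2\delta)S)}.$$

Since $\omega=\frac{\omega_0}4(1-\nu'^2)^{S/2}$, we can fix $\delta$ small and $S$ large so that $\omega^{1/((1-2\delta)S)}\ge\sqrt{1-\nu^2}$. Some realization of $G_1$ attains the expected bound. Finally, take

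$$f(x)=a\,(R_0/2)^2\,G_1(2x/R_0).$$

This rescaling preserves the condition and the Hessian bound, and it gives $\|x^*\|\le R_0$. ∎
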